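\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{model}{Model}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}

\begin{document}
\begin{frontmatter}

\title{Short Proofs of Two Convergence Theorems for Fluid
Approximations of Stochastic Process Algebra Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fluid approximation replaces the Markov chain of a large PEPA
model by a small system of ordinary differential equations. Ding and
Hillston gave two main theorems on the convergence of its solution as
time tends to infinity. This paper gives short, self-contained proofs
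of both, under their standing assumptions of no passive rates, no
self-loops and irreducibility. For two component types and one
synchronisation, with one population sufficiently larger than the
other, convergence follows from a single variation of constants
formula. The formula also gives an explicit population threshold and
the limit. For general models, their theorem assumes an inequality
between the spectral gaps and the smallest stationary probabilities
of the underlying chains. We show that the gaps are at most the
Lipschitz constant of the equations. This proves the theorem, and
shows that its hypothesis fails whenever the starting state enables
an activity.
\end{abstract}

\begin{keyword}
Fluid approximation \sep PEPA \sep Convergence
\end{keyword}

\end{frontmatter}

\tableofcontents

\section{Introduction}

The stochastic process algebra PEPA~\cite{Hillston96} describes a
concurrent system through its components, and assigns to it a
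continuous time Markov chain (CTMC). When the components have many
copies, this chain is too large to solve. The fluid approximation of
Hillston~\cite{Hillston05} counts the copies in each local state and
lets the counts follow ordinary differential equations (ODEs).
Steady-state measures are then taken from the limit of the solution,
so one needs to know that the limit exists.

Ding and Hillston~\cite{DH} present two main results on this
question. Their Theorem~4 gives convergence for a general model under
a condition on the spectral gaps of the underlying CTMCs. It is
derived from Kurtz's theorem, a Log-Sobolev mixing estimate and an
interchange of limits. Their concluding result, Theorem~8, gives
convergence for two component types and one synchronisation, when one
population is sufficiently larger than the other. Its proof uses the
block structure of the coefficient matrices, the Perron--Frobenius
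theorem, Jordan forms of a family of time-averaged matrices, and
compactness arguments for their eigenvalues and eigenvectors.

This paper proves both theorems without these tools. We keep the
standing assumptions of~\cite{DH}: no passive rates, no self-loops,
and irreducibility. For Theorem~8, we regard the flow through the
synchronisation as an \emph{input} to a linear equation with constant
coefficients. The input is bounded in terms of the small population,
so it cannot deplete the large one. The small population therefore
ends up evolving on its own. Then the input converges, and so does
the large population. For Theorem~4, we test the spectral gap on the
coordinate functions and find that it stays bounded as the
populations grow. The hypothesis then forces the solution to be
constant. In particular Conjecture~1 of~\cite{DH}, that this
hypothesis always holds, is false.

Section~2 fixes the notation and Section~3 introduces the ODEs.
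Sections~4 and~5, which are independent of each other, contain the
two proofs. Related work is discussed in Section~6, and Section~7
concludes. The first appendix proves the textbook fact on Markov
chains used in Section~5. The second, which the main proofs do not
need, treats reducible components.

\section{The PEPA formalism and its numerical representation}

We use the numerical representation of~\cite{DingThesis,DH}. Each
component type has finitely many local states, called \emph{local
derivatives}. A state of the model is a vector $\bx$ whose entry
$\bx[P]$ counts the components in the local derivative $P$.

There are finitely many \emph{labelled activities}. Each is written
as the vector $l$, with entries in $\{-1,0,1\}$, which it adds to the
state. The entries of $l$ sum to zero over each component type, and
the set $\pre(l)=\{P: l[P]=-1\}$ is nonempty. The transition rate
functions of~\cite[Definition~6]{DH} have the form
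\begin{equation}\label{eq:rate}
  f(\bx,l)=\min_{P\in\pre(l)}c_{l,P}\,\bx[P],
  \qquad 0<c_{l,P}<\infty .
\end{equation}
The minimum has one term for an individual activity and several for a
shared one. We call $l$ \emph{enabled} in $\bx$ if $f(\bx,l)>0$.

This description excludes self-loops and passive rates, and both are
excluded throughout the paper. In~\cite{DH} the former are ruled out
in Section~3.4.1, and the latter in Theorem~1, which provides the
solution of the ODEs.

\section{The fluid approximation of PEPA models}

The ODEs derived from the model are
\begin{equation}\label{eq:ode}
  \frac{\dd\bx}{\dd t}=F(\bx),\qquad F(\bx)=\sum_l l\,f(\bx,l).
\end{equation}
By~\eqref{eq:rate} there is a constant $L$, independent of the
populations, such that
\begin{equation}\label{eq:lip}
  \|F(\bx)-F(\by)\|\le L\|\bx-\by\|
\end{equation}
for all real vectors $\bx,\by$, where $\|\cdot\|$ is the Euclidean
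norm. The following basic properties appear in~\cite{DH}. We include
the standard proof.

\begin{proposition}\label{prop:basic}
For $\bx(0)\ge0$, the ODEs~\eqref{eq:ode} have a unique solution on
$[0,\infty)$. It is nonnegative, and the population of each component
type is constant.
\end{proposition}

\begin{proof}
Solve the globally Lipschitz equation $\dd\bx/\dd t=F(\bx^+)$, where
$\bx^+$ is the entrywise positive part. While $\bx[P]<0$, every $l$
with $l[P]=-1$ has $f(\bx^+,l)=0$, so $\dd\bx[P]/\dd t\ge0$. Hence no
entry becomes negative, and $\bx$ solves~\eqref{eq:ode}. Uniqueness
follows from~\eqref{eq:lip}. The populations are constant because
each $l$ sums to zero over each type.
\end{proof}

\section{Convergence for general models: a probabilistic approach}

\subsection{Density dependent CTMCs and their spectral gaps}

Fix a nonnegative integer starting state $\bx_0$. The $n$th density
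dependent CTMC starts at $n\bx_0$ and has the generator
\[
  (Q^ng)(\bx)=\sum_l f(\bx,l)\bigl(g(\bx+l)-g(\bx)\bigr)
\]
on its finite set $S^n$ of reachable states. As
in~\cite[Section~5.1]{DH}, it is assumed irreducible. Let $\pi^n$ be
its stationary distribution and $Q^{*,n}$ the adjoint of $Q^n$ in
$L^2(\pi^n)$. The \emph{spectral gap} $\sigma_n$ is the smallest
nonzero eigenvalue of $-(Q^n+Q^{*,n})/2$.

\begin{lemma}\label{lem:gap}
If $|S^n|\ge2$, then $\sigma_n\le L$.
\end{lemma}

\begin{proof}
Write $E$ for expectation under $\pi^n$. The self-adjoint operator
defining $\sigma_n$ has the quadratic form
\[
  -E[g\,Q^ng]=\frac12\sum_{\bx\ne\by}\pi^n(\bx)Q^n(\bx,\by)
  \bigl(g(\by)-g(\bx)\bigr)^2,
\]
which is nonnegative and vanishes only on constants. Therefore
$\sigma_nE[g^2]\le-E[g\,Q^ng]$ whenever $E[g]=0$.

Let $\bar\bx=E[\bx]$. Take $g(\bx)=\bx[P]-\bar\bx[P]$, for which
$(Q^ng)(\bx)=F(\bx)[P]$, and sum over $P$. Since $E[\bx-\bar\bx]=0$,
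we obtain
\begin{align*}
  \sigma_nE\|\bx-\bar\bx\|^2
  &\le-E\bigl[(\bx-\bar\bx)^TF(\bx)\bigr]\\
  &=-E\bigl[(\bx-\bar\bx)^T(F(\bx)-F(\bar\bx))\bigr]
  \le L\,E\|\bx-\bar\bx\|^2 .
\end{align*}
Finally, $E\|\bx-\bar\bx\|^2>0$ because $|S^n|\ge2$.
\end{proof}

\subsection{Convergence under the spectral gap condition}

The hypothesis of~\cite[Theorem~4]{DH} is that, for some $C>0$ and
all sufficiently large $n$,
\begin{equation}\label{eq:cond}
  \min_{\bx\in S^n}\pi^n(\bx)\ge\exp\bigl(-C\sqrt{\sigma_n}\bigr).
\end{equation}
If $|S^n|=1$, then $\sigma_n$ is undefined and the left side is~$1$.
We count~\eqref{eq:cond} as satisfied in this case.

\begin{theorem}\label{thm:general}
Suppose that the density dependent CTMCs are irreducible and
satisfy~\eqref{eq:cond}. Then the solution of~\eqref{eq:ode} starting
at $\bx_0$ has a finite limit as $t\to\infty$. In fact no activity is
enabled in $\bx_0$, and the solution is constant.
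\end{theorem}

\begin{proof}
Suppose that $l$ is enabled in $\bx_0$. Then $\bx_0[P]\ge1$ for all
$P\in\pre(l)$, so $l$ can be fired $n$ times in succession from
$n\bx_0$. Hence $|S^n|\ge n+1$, and Lemma~\ref{lem:gap} gives
\[
  \frac1{n+1}\ge\min_{\bx\in S^n}\pi^n(\bx)\ge e^{-C\sqrt L}
\]
for all large $n$. This is impossible. So no activity is enabled,
$F(\bx_0)=0$, and $\bx(t)=\bx_0$ for all $t$.
\end{proof}

\begin{remark}
Conjecture~1 of~\cite{DH} asserts~\eqref{eq:cond} for every PEPA
model. By Theorem~\ref{thm:general}, any model with irreducible
chains and an initially enabled activity is a counterexample.
Model~\ref{model:up} below, with $M=N=1$, is one. This says nothing
against the weaker condition on the means of the chains
in~\cite[Proposition~6]{DH}, for which~\eqref{eq:cond} was proposed
as a sufficient criterion.
\end{remark}

\section{Convergence for two component types and one synchronisation:
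an analytic approach}

\subsection{A special case}

The whole argument can be seen in the running example of~\cite{DH}.

\begin{model}\label{model:up}
\begin{gather*}
\begin{aligned}
 \mathit{User}_1&\defeq(\mathit{task}_1,a).\mathit{User}_2, &
 \mathit{Provider}_1&\defeq(\mathit{task}_1,a).\mathit{Provider}_2,\\
 \mathit{User}_2&\defeq(\mathit{task}_2,b).\mathit{User}_1, &
 \mathit{Provider}_2&\defeq(\mathit{reset},d).\mathit{Provider}_1,
\end{aligned}\\
 \mathit{User}_1[M]\underset{\{\mathit{task}_1\}}{\bowtie}
 \mathit{Provider}_1[N].
\end{gather*}
\end{model}

Let $x_1$ and $y_1$ be the populations of $\mathit{User}_1$ and
$\mathit{Provider}_1$. With $u=a\min\{x_1,y_1\}$, the ODEs are
\[
  \frac{\dd x_1}{\dd t}=b(M-x_1)-u,\qquad
  \frac{\dd y_1}{\dd t}=d(N-y_1)-u .
\]
Since $u\le aN$, the first equation gives $\liminf x_1\ge M-aN/b$. If
this exceeds $N$, then eventually $u=ay_1$. The second equation now
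shows that $y_1$, and hence $u$, converges. Returning to the first
equation, we see that $x_1$ converges.

\subsection{The general case: form of the derived ODEs}

We take the setting of~\cite[Section~7.2.1]{DH}. The two types have
local derivatives $X_1,\dots,X_m$ and $Y_1,\dots,Y_k$, population
vectors $X(t)=(x_i(t))$ and $Y(t)=(y_j(t))$, and total populations
$M$ and $N$. The one shared activity is performed by $X_1$ and $Y_1$,
with apparent rates $r,s>0$. Let the probability vectors $p$ and $q$
give the local derivatives to which it sends $X_1$ and $Y_1$. Put
$v=p-\be_1$ and $w=q-\be_1$, where $\be_1$ is the first unit vector.
Then~\eqref{eq:ode} reads
\begin{equation}\label{eq:two}
  \frac{\dd X}{\dd t}=AX+u\,v,\qquad
  \frac{\dd Y}{\dd t}=BY+u\,w,\qquad
  u=\min\{rx_1,sy_1\},
\end{equation}
where $A^T$ and $B^T$ are the infinitesimal generators formed by the
individual activities alone.

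The components in~\cite{DH} are irreducible (see the proof of
Theorem~2 and Appendix~D.2 there). We need only the following
consequence.
\begin{quote}
(R)\quad In the transition graphs of the two components, $X_1$ can be
reached from every $X_i$, and $Y_1$ from every $Y_j$.
\end{quote}
We also use the usual convergence theorem for finite chains, whose
proof is recalled in~\ref{app:doeblin}. Here $\one$ is the vector of
ones.

\begin{lemma}\label{lem:markov}
Let $G^T$ be the generator of a finite CTMC in which state~$1$ can be
reached from every state. There is a probability vector $\rho$ with
$\rho_1>0$ such that, for every vector $z$,
$e^{tG}z\to(\one^Tz)\rho$ exponentially fast as $t\to\infty$.
\end{lemma}

A shortest path to $X_1$ uses no transition out of $X_1$, so it
consists of individual activities. Thus by~(R) the lemma applies to
$A$. It also applies to $\hat B=B+s\,w\be_1^T$, whose transpose is
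the generator of a $Y$ component running on its own. Let $\rho$ and
$\eta$ be the probability vectors which it gives for $A$ and $\hat B$
respectively. Since $\one^Tv=0$, the vector $e^{\tau A}v$ decays
exponentially. So the constants
\begin{equation}\label{eq:K}
  \kappa=\int_0^\infty\bigl|\be_1^Te^{\tau A}v\bigr|\,\dd\tau,
  \qquad
  K_1=\frac{s}{\rho_1}\Bigl(\kappa+\frac1r\Bigr)
\end{equation}
are finite. Define $K_2$ in the same way with the two types
exchanged. Both $K_1$ and $K_2$ depend only on the activity rates.

\subsection{The convergence theorem}

The following is~\cite[Theorem~8]{DH}, with explicit constants and an
explicit limit.

\begin{theorem}\label{thm:two}
Assume \textup{(R)}. If $M>K_1N$ or $N>K_2M$, then every solution
of~\eqref{eq:two} with nonnegative initial values and populations
$M,N$ converges as $t\to\infty$. If $M>K_1N$, the limit is
\[
  X(\infty)=M\rho+sN\eta_1\int_0^\infty e^{\tau A}v\,\dd\tau,
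  \qquad Y(\infty)=N\eta .
\]
The other case is symmetric.
\end{theorem}

\begin{proof}
Suppose $M>K_1N$. Variation of constants in~\eqref{eq:two} gives
\begin{equation}\label{eq:voc}
  X(t)=e^{tA}X(0)+\int_0^tu(t-\tau)\,e^{\tau A}v\,\dd\tau .
\end{equation}
The first term tends to $M\rho$, and $0\le u\le sy_1\le sN$ by
Proposition~\ref{prop:basic}. The first entry of~\eqref{eq:voc}
therefore gives
\[
  \liminf_{t\to\infty}rx_1(t)\ge r(\rho_1M-\kappa sN)>sN .
\]
Hence there is a time $t_0$ after which $u=sy_1$. From then on
$\dd Y/\dd t=\hat BY$, so
\[
  Y(t)=e^{(t-t_0)\hat B}Y(t_0)\longrightarrow N\eta,
  \qquad u(t)\longrightarrow sN\eta_1 .
\]
The integrand in~\eqref{eq:voc} is bounded in norm by the integrable
function $sN\|e^{\tau A}v\|$. By dominated convergence, $X(t)$ tends
to the stated limit.
\end{proof}

\begin{remark}
For Model~\ref{model:up} we have $r=s=a$, $\rho_1=1$ and
$\kappa=1/b$. So $K_1=(a+b)/b$, which is the threshold found for that
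model in~\cite[Section~7.1.2]{DH}. Under its population condition,
Theorem~\ref{thm:two} also shows that the limit depends on the
starting state only through $M$ and $N$. This is stated without proof
at the end of~\cite[Section~7]{DH}.
\end{remark}

\section{Related work}

The two convergence statements are due to Ding and
Hillston~\cite{DH}; see also Ding's thesis~\cite{DingThesis}. We are
not aware of other proofs of them. The plan of showing that one
branch of the minimum is eventually selected is also theirs. To carry
it out, they write $u=\alpha(t)rx_1$, absorb $\alpha(t)$ into a
time-dependent matrix $A(t)$, and study
$\exp(\int_0^tA(\tau)\,\dd\tau)X(0)$. This expression solves
$\dd X/\dd t=A(t)X$ when the matrices $A(t)$ commute, but not in
general. Already in Model~\ref{model:up}, the matrices for distinct
values of $\alpha$ do not commute. Formula~\eqref{eq:voc} avoids this
step, together with the spectral analysis that follows it.

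On finite time intervals, the fluid approximation is justified by
Kurtz's theorem~\cite{Kurtz}. For PEPA this is developed by
Tribastone \emph{et al.}~\cite{TGH}, and Bortolussi \emph{et
al.}~\cite{BHLM} survey the subject. The long-time behaviour of
density dependent chains is studied by Barbour \emph{et
al.}~\cite{BBL}. For continuously differentiable rates and an
attracting fixed point, with some nondegeneracy assumptions, they
prove cutoff with a window of constant width. This time scale agrees
with the bounded gap of Lemma~\ref{lem:gap}.

The tools used here are classical. Bounding a spectral gap from above
by test functions is a standard use of its variational
characterisation; see Saloff-Coste~\cite{SC}. The proof of
Lemma~\ref{lem:markov} is Doeblin's argument; see
Stroock~\cite[Chapter~2]{Stroock}. The two uses of~\eqref{eq:voc} are
the familiar facts that a stable linear system has a bounded response
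to a bounded input and a convergent response to a convergent input.
Bill \emph{et al.}~\cite{BGLT} study the latter property for systems
with nonlinear feedback. Our contribution is to observe that these
tools suffice for the two theorems.

\section{Conclusions}

We have reproved the two main convergence theorems of~\cite{DH} under
the standing assumptions of that paper. For two component types and
one synchronisation, with a sufficiently large population ratio, one
integral formula yields the eventual linearity of the ODEs, their
convergence and their limit. For general models, the bound
$\sigma_n\le L$ proves the theorem and shows that its spectral gap
condition holds only for a system that cannot move. We have not
determined whether the population condition in Theorem~\ref{thm:two}
can be removed.

\appendix

\section{Convergence of finite Markov chains}\label{app:doeblin}

\begin{proof}[Proof of Lemma~\ref{lem:markov}]
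The matrices $e^{tG}$, $t\ge0$, are nonnegative with column sums~$1$.
By reachability, all entries in the first row of $e^G$ are at least
some $\theta\in(0,1)$. So $e^G-\theta\be_1\one^T$ is nonnegative with
column sums $1-\theta$. It agrees with $e^G$ on vectors of sum zero,
and hence
\[
  \|e^{tG}z\|_1\le(1-\theta)^{\lfloor t\rfloor}\|z\|_1
  \qquad\text{if }\one^Tz=0 .
\]
In particular the derivative $e^{tG}G\be_1$ of $e^{tG}\be_1$ decays
exponentially. Thus $e^{tG}\be_1$ converges exponentially fast to a
probability vector $\rho$, and $\rho=e^G\rho$ gives
$\rho_1\ge\theta$. For a general $z$, apply the displayed bound to
$z-(\one^Tz)\be_1$.
\end{proof}

\section{Reducible components}\label{app:reducible}

Assumption (R) can be dropped if we count only the components that
reach $X_1$. Let $h_i$ be the probability that the chain with
generator $A^T$, started at $X_i$, ever visits $X_1$, with $h_1=1$.
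Put $M'=h^TX(0)$. Under~(R) we have $M'=M$.

\begin{proposition}
Without assuming \textup{(R)}, there is a constant $K$, depending
only on the rates, such that a nonnegative solution of~\eqref{eq:two}
converges if $M'>KN$ or $M'=0$. In particular, for fixed initial
proportions $X(0)/M$, it converges whenever $M/N$ is sufficiently
large. The same holds with the two types exchanged.
\end{proposition}

\begin{proof}
For any finite generator $G^T$, the matrix $e^{tG}$ converges
exponentially fast. Indeed, Lemma~\ref{lem:markov} applies to each
closed communicating class, and the time to enter such a class has an
exponential tail.

First-step analysis gives $(h^TA)_i=0$ for $i\ne1$. Therefore
\[
  \frac{\dd}{\dd t}h^TX=-\delta x_1-\varepsilon u,
\]
where $\delta=\sum_{j\ne1}A_{j1}(1-h_j)\ge0$ and
$\varepsilon=\sum_jp_j(1-h_j)\ge0$. We also have
$0\le u\le rx_1\le rh^TX$. So if $\delta+\varepsilon>0$ or $M'=0$,
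then $u$ is integrable on $[0,\infty)$. In that case dominated
convergence in
\[
  X(t)=e^{tA}X(0)+\int_0^tu(\tau)\,e^{(t-\tau)A}v\,\dd\tau,
\]
and in the corresponding formula for $Y$, proves convergence.

If $\delta=\varepsilon=0$, then $h_j=1$ for every successor $X_j$ of
$X_1$ under any activity. So $X_1$ lies in a closed communicating
class of the chain with generator $A^T$, and the stationary
distribution $\rho$ of this class has $\rho_1>0$. Started from $p$ or
from $\be_1$, the chain enters this class almost surely. Hence
$e^{tA}v\to0$ exponentially fast, and
$\be_1^Te^{tA}X(0)\to\rho_1M'$. Take $K=K_1$ from~\eqref{eq:K} and
suppose $M'>KN$. As in the proof of Theorem~\ref{thm:two},
formula~\eqref{eq:voc} gives $u=sy_1$ after some time $t_0$. Then
$Y(t)=e^{(t-t_0)\hat B}Y(t_0)$ converges, so $u$ converges, and
by~\eqref{eq:voc} so does $X$.
\end{proof}

\end{document}
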